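# A Sharp Entropy Threshold for Greedy Actor-Critic with Gaussian Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Actor-Critic (GreedyAC) fits its actor to the best of a few sampled actions and puts its entropy bonus on a separate proposal policy. Its original analysis omits that bonus, freezes the critic and lets the sample size grow geometrically. We analyze the update with the bonus, a fixed sample size and small constant stepsizes. Our policies are Gaussian, with a linear mean, a learned state-independent covariance and natural-gradient steps.

We find an explicit critical entropy scale that depends only on the action dimension and the rank weights. Above it, the variance diverges whatever the critic. Between an explicit lower edge and this scale, for sufficiently spread states, the actor converges linearly to the greedy policy of any positive definite quadratic critic. There is no entropy bias, and the rate does not depend on the critic's scale or conditioning. For scalar actions the lower edge is also exact.

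In this window, the complete algorithm, with a Sarsa critic and sufficiently rich replay data, converges almost surely and linearly to the optimal policy of every deterministic finite-horizon linear-quadratic problem. The hyperparameters do not depend on the system. With an exact compatible critic and a problem-dependent stepsize, the same window gives linear convergence with high probability on a class of smooth gradient-dominated problems, including the noisy discounted linear-quadratic regulator.

## 1 Introduction

Actor-critic algorithms commonly use entropy to keep the policy from collapsing. In Soft Actor-Critic (Haarnoja et al., 2018), the entropy scale has the units of reward, and it changes the policy to which the algorithm converges. Neumann et al. (2023) proposed GreedyAC as an alternative. Its conditional cross-entropy method (CCEM) samples actions from a proposal policy, ranks them with the critic, and raises the likelihood of the best ones. Only the proposal receives an entropy bonus. In their experiments, performance changed little across several orders of magnitude of the entropy scale.

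Their theory does not explain this finding. The policy improvement theorem concerns an ideal percentile policy, before it is fitted by a Gaussian. The tracking theorem replaces the entropy bonus by parameter averaging, treats the critic as static, and needs geometrically growing samples. It identifies a limiting ODE but does not establish optimality. They leave the analysis of the complete algorithm open.

The missing analysis must rule out two failures. The bonus can inflate the variance faster than selection reduces it. Selection can also collapse the variance, perhaps in a single direction, before the mean reaches the greedy action.

In this work we control both failures for linear-Gaussian policies with natural-gradient steps and spread features (Assumption 1). We give explicit numbers $\tau_0$ and $\tau^*_d$ and prove the following for the entropy scale $\tau$ and small constant stepsizes.

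1. The mean Gaussian update, including its bonus, improves every positive definite quadratic critic exactly when $\tau\le\tau_d^*$ (Theorem 1).
2. For $\tau_0<\tau<\tau^*_d$, the stochastic update converges linearly to the greedy policy of such a critic. It also does so when the critic is changing and converges linearly (Theorem 2).
3. For $\tau>\tau^*_d$ the variance diverges under every critic. For scalar actions and $\tau<\tau_0$, premature convergence can occur (Theorem 3).
4. Inside the window, GreedyAC with a learned Sarsa critic and rich replay data solves every deterministic finite-horizon linear-quadratic problem. It needs no projection or separation of timescales (Theorem 4). A high-probability result with an exact critic covers the discounted problem with noise (Theorem 5).

The main technical step is a bound on how much selection can shrink a direction whose variance is already small. The entropy bonus can then restore any such direction. This leads to a Lyapunov function that is a weighted geometric mean of the policy's error and its precision.

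## 2 Background and Problem Formulation

Actions lie in $\mathbb R^d$, and a state $s$ has features $x(s)\in\mathbb R^n$. We work with costs, the negatives of rewards, so lower action-values are better. A policy has the form $\mathcal N(Kx(s),\Sigma)$.

Write $\|u\|_H^2=u^\top Hu$. A *positive definite quadratic critic* has the form
$$Q(s,a)=\|a-Gx(s)\|_H^2+f(s),\qquad H\succ0. \tag{1}$$
Its greedy policy is $s\mapsto Gx(s)$. In linear-quadratic control, the action-values of linear-Gaussian policies have this form with $x(s)=s$ (Bradtke et al., 1994). The Boltzmann policy of (1) has the greedy mean but keeps covariance $\tau H^{-1}/2$. It therefore pays $\tau d/2$ more than the greedy policy.

Let $\mathcal F_t$ be the history before iteration $t$, and let $\mathbb E_t$ be expectation given $\mathcal F_t$. Initial parameters are deterministic. We say that $X_t\to0$ *at rate* $\omega$ if, almost surely,
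$$\limsup_{t\to\infty} t^{-1}\log\|X_t\|\le-\omega .$$
By Markov's inequality and the Borel–Cantelli lemma, this holds whenever $\mathbb E\|X_t\|=O(e^{-\omega t})$.

## 3 Conditional CEM with Gaussian Policies

Fix a sample size $N$ and rank weights $w_1\ge\dots\ge w_N\ge0$ with $\sum_iw_i=1$ and $w_1>w_N$. The percentile rule of GreedyAC gives weight $1/h$ to each of the best $h=\lceil\rho N\rceil$ samples. Best-of-$N$ selection is the case $h=1$.

**Algorithm 1 (one Gaussian CCEM step).** The inputs are features $x_t$, a critic $Q_t$, a stepsize $\alpha\in(0,1/2]$ and an entropy scale $\tau\ge0$.

1. Draw fresh independent $z_1,\dots,z_N\sim\mathcal N(0,I_d)$. Set $u_i=\Sigma_t^{1/2}z_i$ and $a_i=K_tx_t+u_i$.
2. Order the samples from best to worst under $Q_t$, breaking ties by index. Subscript $(i)$ denotes the $i$-th best.
3. With $\bar u=\sum_iw_iu_{(i)}$ and $S=\sum_iw_iu_{(i)}u_{(i)}^\top$, set
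$$
\begin{aligned}
K_{t+1}&=K_t+\alpha\,\bar u\,x_t^\top,\\
\Sigma_{t+1}&=\Sigma_t+\alpha(S-\Sigma_t+\tau\Sigma_t),\\
\Sigma^{\rm act}_{t+1}&=\Sigma^{\rm act}_t+\alpha(S-\Sigma^{\rm act}_t).
\end{aligned}\tag{2}
$$

The proposal is $\mathcal N(K_tx,\Sigma_t)$ and the actor is $\mathcal N(K_tx,\Sigma_t^{\rm act})$. We initialize with $\Sigma_0^{\rm act}=\Sigma_0\succ0$, so $\Sigma_t^{\rm act}\preceq\Sigma_t$ for all $t$.

This is the CCEM update preconditioned by the Fisher information of a Gaussian. In mean-covariance coordinates, the natural gradient of the log-likelihood is $(u,uu^\top-\Sigma)$ and that of the entropy is $(0,\Sigma)$. Entropy does not act on the mean, so the two policies share $K_t$.

We allow the state distribution to depend on the whole history, subject to one condition.

**Assumption 1 (spread features).** We have $\|x_t\|\le1$. There are $p\in[0,1)$ and $\eta\in(0,1]$ such that, for every $t$ and every $d\times n$ matrix $E$,
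$$\mathbb P\big(\|Ex_t\|<\eta\|E\|_F\mid\mathcal F_t\big)\le p .$$

Consider a fixed distribution on the unit ball that gives mass less than $p$ to each hyperplane through the origin. By compactness, there is $\eta'>0$ with $\mathbb P(|v^\top x|<\eta')\le p$ for all unit $v$. Taking $v$ to be a top right singular vector of $E$ gives Assumption 1 with $\eta=\eta'/\sqrt d$. In particular, if the distribution has a density, $p$ can be any number in $(0,1)$.

**The entropy window.** Let $\chi^2_{d,(1)}\le\dots\le\chi^2_{d,(N)}$ be the order statistics of $N$ independent chi-squared variables with $d$ degrees of freedom. The upper edge is
$$\tau_d^*=1-\frac1d\sum_{i=1}^Nw_i\,\mathbb E\,\chi^2_{d,(i)}\ \in(0,1). \tag{3}$$

For the lower edge, let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\mathcal I=\varphi\circ\Phi^{-1}$ and
$$W(u)=N\sum_{i=1}^Nw_i\binom{N-1}{i-1}u^{i-1}(1-u)^{N-i}.$$
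Thus $W(u)/N$ is the expected weight of a sample at quantile $u$. Define
$$\kappa_1=\int_0^1W(u)\big(\Phi^{-1}(u)^2-1\big)\,du,\qquad \kappa_d=-\frac12\int_0^1\max\{-W''(u),0\}\,\mathcal I(u)^2\,du\quad(d\ge2),$$
and
$$\tau_0=p\,\tau_1^*-(1-p)\kappa_d. \tag{4}$$
We say that $\tau\ge0$ is *in the window* if $\tau_0<\tau<\tau_d^*$. We then write
$$\Delta=\min\{\tau-\tau_0,\ \tau_d^*-\tau\}\in(0,1).$$

We have $\kappa_d\ge0$ in two cases (Appendix B.4):

- The sequence $w_i$ is convex. This includes best-of-$N$ and weights that taper linearly to zero over the top percentile.
- Actions are scalar and the percentile rule has $h\le N/2$.

In both cases $\tau_0\le p$. If the features come from a fixed density, our results then cover **every** $\tau\in(0,\tau^*_d)$.

For illustration, the GreedyAC defaults $N=30$, $h=3$ give $\tau_1^*\approx0.99$, $\tau_2^*\approx0.93$, $\kappa_1\approx2.0$, and $\kappa_d\approx-0.2$ for $d\ge2$. Neumann et al. write their update as a sum over the $h$ best samples, so their entropy scale is $h$ times ours.

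## 4 Theoretical Guarantees

### 4.1 Policy Improvement with an Entropy Bonus

We first consider one state and the mean of the update.

**Theorem 1.** Let $Q(a)=\|a-m\|_H^2$ with $H\succ0$, and let the proposal be $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. The derivative of its expected cost in the direction $(\mathbb E\bar u,\ \mathbb ES-\Sigma+\tau\Sigma)$ is at most
$$-(\tau_d^*-\tau)\operatorname{tr}(H\Sigma).$$
Equality holds when $\mu=m$ and $\Sigma$ is a multiple of $H^{-1}$. Hence the derivative is nonpositive for all such critics and proposals if and only if $\tau\le\tau_d^*$.

*Proof.* Put $\Lambda=\Sigma^{1/2}H\Sigma^{1/2}$ and $b=\Sigma^{1/2}H(\mu-m)$. The samples are ranked by $q(z)=z^\top\Lambda z+2b^\top z$. Define the gain from selection by
$$g(\Lambda,b)=\operatorname{tr}\Lambda-\mathbb E\sum_iw_iq(z_{(i)}).$$
The expected cost is $\|\mu-m\|_H^2+\operatorname{tr}\Lambda$. Its derivative in the stated direction is
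$$\mathbb E\sum_iw_iq(z_{(i)})-(1-\tau)\operatorname{tr}\Lambda=\tau\operatorname{tr}\Lambda-g(\Lambda,b). \tag{5}$$

By the rearrangement inequality, $\sum_iw_iq(z_{(i)})$ is the minimum of $\sum_iw_{\pi(i)}q(z_i)$ over permutations $\pi$. So $g$ is convex and positively homogeneous. It is also invariant under $(\Lambda,b)\mapsto(O\Lambda O^\top,Ob)$ for orthogonal $O$. Averaging over $O$ and applying Jensen's inequality gives
$$g(\Lambda,b)\ge g\Big(\frac{\operatorname{tr}\Lambda}{d}I,\,0\Big)=\tau_d^*\operatorname{tr}\Lambda . \tag{6}$$
Equality holds in the stated case. ∎

The cost in this theorem is unregularized. Both the gain from selection and the price of entropy scale with $H$, so the threshold has no units.

### 4.2 CCEM Reaches the Greedy Action at a Linear Rate

Improvement alone allows the policy to stall. For the critic (1), we therefore track both an error and a precision:
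$$F_t=\|H^{1/2}(K_t-G)\|_F^2+\operatorname{tr}(H\Sigma_t),\qquad U_t=\operatorname{tr}(H^{-1}\Sigma_t^{-1}).$$

**Theorem 2.** Let Assumption 1 hold, let $\tau$ be in the window, and let $0<\alpha\le\Delta/(32Nd)$. There is $c_w\in(0,1/4]$, depending only on the weights, such that the following hold for all $K_0$ and $\Sigma_0\succ0$, with
$$\theta=c_w\Delta^{11}(1-p)\eta^2/d,\qquad r=\theta\alpha\Delta/2 .$$

(a) If the critic is fixed and has the form (1), then for all $\varepsilon\in(0,1]$,
$$\mathbb P(F_t>\varepsilon F_0)\le\varepsilon^{-1}(F_0U_0)^\theta e^{-rt}.$$

(b) Suppose that $Q_t(s,a)=a^\top H_ta+2a^\top L_tx(s)+f_t(s)$, with $H_t$ symmetric and $(H_t,L_t)$ measurable with respect to $\mathcal F_t$. Suppose that $(H_t,L_t)$ converges at rate $\omega>0$ to a deterministic $(H,L)$ with $H\succ0$. Then, with $G=-H^{-1}L$,
$$\|K_t-G\|_F^2+\operatorname{tr}\Sigma_t\to0\quad\text{at rate }\min\{r,\Delta\omega/16\}.$$

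In (a), the conditioning of the critic and the initialization enter only through a delay of $2\log(F_0U_0)/(\alpha\Delta)$ iterations. In (b), the early critics may be indefinite. Since only ranks are used, both parts remain true after any strictly increasing, state-dependent transformation of the critic.

**Proof sketch.** Selection reduces the error by a multiple of the standard deviation of the sampled costs. That deviation is at least of order $\sqrt{F/U}$, so the error can stall only when $FU$ is large.

In that case some direction has very small variance, and the cost is nearly affine along it. An integration by parts shows that selection changes the variance in that direction at relative rate at least $\kappa_d$, up to a small error. The entropy bonus then reduces the precision. Together,
$$\mathbb E_tF_{t+1}\le F_t-\alpha c\sqrt{F_t/U_t},\qquad \mathbb E_tU_{t+1}\le(1-\alpha\Delta/2)U_t+\alpha C\sqrt{U_t/F_t}.$$
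Divided by $F_t$ and $U_t$ respectively, both square-root terms are multiples of $(F_tU_t)^{-1/2}$. For small $\theta$ the first outweighs the second in $F_t^{1-\theta}U_t^\theta$, which therefore contracts in expectation. Appendix B gives the full proof.

### 4.3 CCEM Fails Outside the Window

**Theorem 3.**

(a) Let $\tau>\tau_d^*$. There is $\alpha_1>0$, depending only on $(w,d,\tau)$, such that for $\alpha\le\alpha_1$ and any sequence of states and critics, almost surely $\det\Sigma_t\to\infty$ and $\operatorname{tr}\Sigma^{\rm act}_t\to\infty$.

(b) Let $d=n=1$, $p\in[0,1)$ and $0\le\tau<\tau_0$. There is a feature distribution satisfying Assumption 1 with this $p$ and $\eta=1$ that has the following property. For every $\alpha\le1/2$ and every initialization, under the critic $(a-Gx)^2$, the probability that $K_t\to G$ tends to zero as $G\to\infty$.

Thus the upper edge is exact in every dimension. For scalar actions, the lower edge is also exact under Assumption 1. Part (b) shows why the proposal can need entropy: states that are already solved shrink a variance that the other states still need.

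## 5 Convergence of Greedy Actor-Critic

### 5.1 The Complete Algorithm with a Learned Critic

Consider an episodic problem with stages $k=1,\dots,T$ and dynamics $s'=A_ks+B_ka$. The costs are $s^\top R^s_ks+a^\top R^a_ka$, with $R_k^s\succeq0$ and $R_k^a\succ0$. The agent does not know these matrices. Write $y=(s,a)$. The optimal action-values are
$$y^\top\Theta_k^*y=V_k^*(s)+\|a-G_ks\|^2_{H_k},\qquad H_k\succ0 .$$
Each stage has its own actor, proposal and critic $y^\top\Theta_ky$, with $\Theta_k$ symmetric. We set $\Theta_{T+1}=0$.

**Algorithm 2 (GreedyAC).** In each iteration, do the following for every stage, using the parameters from the start of the iteration.

1. Draw a stage-$k$ transition $(s,a,c,s')$ from replay.
2. Draw $a'$ from the stage-$(k+1)$ actor at $s'$, and put $y'=(s',a')$. This step is omitted when $k=T$.
3. Make the Sarsa update
$$\Theta_k\leftarrow\Theta_k+\beta\big(c+y'^\top\Theta_{k+1}y'-y^\top\Theta_ky\big)yy^\top.$$
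4. Apply Algorithm 1 with $x=s$ and the stage-$k$ critic.

**Assumption 2 (rich replay).** At every stage, $\|y\|\le1$ and the sampled states satisfy Assumption 1. There is $\nu>0$ such that $\mathbb E_t(y^\top\Theta y)^2\ge\nu\|\Theta\|_F^2$ for all symmetric $\Theta$.

A finite buffer suffices. If it holds $m\ge(n+d)(n+d+1)/2$ pairs in general position in the unit ball, uniform sampling satisfies the assumption with $p=n/m$.

**Theorem 4.** Let Assumption 2 hold and let $\tau$ be in the window. Take $0<\alpha\le\Delta/(32Nd)$ and any $\beta\in(0,1]$. Then for every problem above, every initialization and every stage $k$,
$$\|\Theta_{k,t}-\Theta_k^*\|_F+\|K_{k,t}-G_k\|_F^2+\operatorname{tr}\Sigma_{k,t}\to0$$
at rate $(\Delta/16)^{T}\min\{r,\beta\nu/2\}$.

The actor therefore converges to the deterministic optimal policy of the original problem. The admissible hyperparameters depend on the environment and data only through $d$ and $p$.

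### 5.2 Discounted Problems with an Exact Critic

Now consider a discounted MDP. Let $J(K,\Sigma)$ be $(1-\gamma)$ times the expected discounted cost of $\mathcal N(Kx,\Sigma)$, and let $J^*=\inf J$. Let $\Xi(K,\Sigma)$ be the second moment of the features under the normalized discounted occupancy measure.

We use the proposal's full natural gradient. This replaces the first line of (2) by
$$K_{t+1}=K_t+\alpha\bar u\,x_t^\top\Xi^{-1}.$$
We rank actions with the compatible critic (Sutton et al., 2000; Kakade, 2002). For this policy class it is (1) with
$$H=\nabla_\Sigma J,\qquad G=K-\tfrac12H^{-1}(\nabla_KJ)\,\Xi^{-1}, \tag{7}$$
all evaluated at $(K_t,\Sigma_t)$.

**Assumption 3.** On $\{(K,\Sigma):\Sigma\succeq0\}$, the function $J$ is finite and $C^2$ on a relatively open set, is $+\infty$ elsewhere, and has compact sublevel sets. On each sublevel set there is $\lambda>0$ such that
$$\nabla_\Sigma J\succeq\lambda I,\qquad\lambda I\preceq\Xi\preceq\lambda^{-1}I,\qquad\lambda(J-J^*)\le\|\nabla_KJ\|_F^2+\operatorname{tr}\Sigma .$$

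**Theorem 5.** Let Assumptions 1 and 3 hold, let $\tau$ be in the window, and let $J(K_0,\Sigma_0)<\infty$. For each $\delta\in(0,1)$ and all sufficiently small constant $\alpha$, with probability at least $1-\delta$ the costs stay finite and $J(K_t,\Sigma_t^{\rm act})-J^*$ tends to zero geometrically.

Assumption 3 holds for the discounted linear-quadratic regulator with positive definite cost matrices, a positive definite initial second moment, and i.i.d. zero-mean noise of finite variance. In that problem, (7) ranks actions exactly as the actor's true action-values do.

These results have limitations. The covariance is shared across states, the steps are natural-gradient steps, and the convergence theorems use quadratic critics. Actions are unbounded. We therefore do not describe the neural-network experiments of Neumann et al., which have bounded actions and in some cases did well above our threshold.

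For the flat percentile rule with $h\ge2$ and $d\ge2$, we do not know the exact lower edge, and our window can be empty in high dimension. The rate proved in Theorem 4 deteriorates geometrically with the horizon. The stepsize in Theorem 5 depends on the problem, the initialization and $\delta$.

## 6 Conclusion

For linear-Gaussian policies and quadratic critics, the entropy scale of GreedyAC controls stability and speed but does not shift the solution. There is an explicit window, independent of the costs and dynamics, in which every scale leads to the same greedy policy. This gives a mechanism for the insensitivity observed in experiments, and a convergence proof for the complete algorithm in episodic linear-quadratic control. The next question is whether a comparable window exists for state-dependent covariances.

## A Related Algorithms and Analyses

Without states or entropy, (2) is the rank-$\mu$ update of CMA-ES. Its interpretation as a natural gradient is due to Akimoto et al. (2010); see also Ollivier et al. (2017). Akimoto (2012) analyzes a deterministic variant on quadratics. The closest stochastic result we know is that of Gissler (2024), who proves linear convergence of CMA-ES on ellipsoidal functions through the ergodicity of a normalized Markov chain. That result concerns a different update and one fixed objective. Theorem 2 gives a finite-time bound, conditions on states, and allows a changing objective.

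Joseph and Bhatnagar (2018) study an unconditional cross-entropy method by stochastic approximation. Yang et al. (2024) characterize the limits of iterated best-of-$N$ for a fixed reward and finitely many responses.

In linear-quadratic control, global convergence is known for policy iteration (Bradtke et al., 1994), policy gradient (Fazel et al., 2018) and actor-critic methods (Jin et al., 2020; Chen et al., 2025). Those actors use the magnitudes of values or gradients. The actor here sees only an ordering and must learn the variance that sets its own step length.

Several of our ingredients have precedents. Variance inflation is an established remedy for premature convergence (Grahl et al., 2006). Akimoto et al. (2018) use a potential that combines error with a penalty for a badly scaled variance. Our precision inequality resembles the precision recursion of natural-gradient variational inference (Khan and Rue, 2023). Identity (5) is an instance of compatible function approximation. To our knowledge, the threshold (3), Lemma 4 and the resulting convergence theorems are new.

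## B Convergence Analysis

### B.1 Notation and One-Step Estimates

Suppose the critic at iteration $t$ has the form (1), with $(H,G)$ measurable with respect to $\mathcal F_t$. We drop the index $t$ and write
$$E=K-G,\qquad\Lambda=\Sigma^{1/2}H\Sigma^{1/2},\qquad b=\Sigma^{1/2}HEx .$$
The samples are ranked by $q(z)=z^\top\Lambda z+2b^\top z$. Its variance, given $x$, is
$$\sigma^2=2\|\Lambda\|_F^2+4\|b\|^2.$$
Set $Z=\sum_iw_iz_{(i)}z_{(i)}^\top$ and $D=Z-(1-\tau)I$. Then
$$\Sigma_{t+1}=\Sigma^{1/2}(I+\alpha D)\Sigma^{1/2},\qquad D\succeq-I .$$
Also $U=\operatorname{tr}\Lambda^{-1}$, so $FU\ge\operatorname{tr}\Lambda\cdot\operatorname{tr}\Lambda^{-1}\ge1$.

**Lemma 1.** Under the conditions of Theorem 2,
$$\mathbb E_t\big[g(\Lambda,b)-\tau\operatorname{tr}\Lambda\big]\ge\tfrac\Delta2\operatorname{tr}\Lambda+c_1\sqrt{F/U}, \tag{8}$$
$$\mathbb E_t\Sigma_{t+1}^{-1}\preceq(1-\alpha\Delta/2)\Sigma^{-1}+\alpha c_2\sqrt{U/F}\;H . \tag{9}$$
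Here $c_1=c\Delta(1-p)\eta$ and $c_2=C\Delta^{-10}/\eta$, where $c,C>0$ depend only on the weights.

We prove Lemma 1 in Section B.3.

**Lemma 2.** Let $F,U,k_1,k_2>0$. Suppose that nonnegative random variables $F^+,U^+$ satisfy
$$\mathbb EF^+\le F-k_1\sqrt{F/U},\qquad\mathbb EU^+\le(1-k_0)U+k_2\sqrt{U/F}.$$
Then for $0<\theta\le\min\{1/4,k_1/(2k_2)\}$,
$$\mathbb E\big[(F^+)^{1-\theta}(U^+)^\theta\big]\le(1-\theta k_0)F^{1-\theta}U^\theta .$$

*Proof.* By the weighted AM–GM inequality,
$$(F^+/F)^{1-\theta}(U^+/U)^\theta\le(1-\theta)F^+/F+\theta U^+/U.$$
The expectation of the right side is at most
$$1-\theta k_0+\frac{\theta k_2-(1-\theta)k_1}{\sqrt{FU}}\le1-\theta k_0.\qquad∎$$

### B.2 Main Theorems

**Proof of Theorem 2(a).** Let $F^+,U^+$ be the error and precision after the update, measured against the same critic. Expanding (2) gives
$$F^+=F+\alpha\Big(\sum_iw_iq(z_{(i)})-(1-\tau)\operatorname{tr}\Lambda\Big)+\alpha^2\|x\|^2\|\bar u\|_H^2 .$$
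By convexity, $\|\bar u\|_H^2\le\sum_iz_i^\top\Lambda z_i$, which has mean $N\operatorname{tr}\Lambda$. Since $\alpha N\le\Delta/2$, (5) and (8) give
$$\mathbb E_tF^+\le F-\alpha c_1\sqrt{F/U}.$$
Taking the trace of (9) against $H^{-1}$ gives
$$\mathbb E_tU^+\le(1-\alpha\Delta/2)U+\alpha dc_2\sqrt{U/F}.$$
Choose $c_w\le1/4$ so that $\theta\le c_1/(2dc_2)$, and put $V=F^{1-\theta}U^\theta$. Lemma 2 yields
$$\mathbb E_tV^+\le(1-\theta\alpha\Delta/2)V . \tag{10}$$
The same inequality holds for every smaller positive $\theta$.

Since $FU\ge1$, we have $V\ge F^{1-2\theta}$. By Markov's inequality,
$$\mathbb P(F_t>\varepsilon F_0)\le\frac{V_0e^{-rt}}{(\varepsilon F_0)^{1-2\theta}}\le\varepsilon^{-1}(F_0U_0)^\theta e^{-rt}.\qquad∎$$

**Proof of Theorem 2(b).** Fix $0<\omega'<\omega$ and put $\delta_t=e^{-\omega't}$. For a large integer $t_0$, let $\zeta$ be the first $t\ge t_0$ with
$$\|H_t-H\|+\|L_t-L\|>\delta_t.$$
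Then $\mathbb P(\zeta=\infty)\to1$ as $t_0\to\infty$. For $t_0\le t<\zeta$ we have $H_t\succeq H/2$, and we put $G_t=-H_t^{-1}L_t$.

Define $F_t,U_t,V_t$ using the current critic $(H_t,G_t)$ and the exponent $\theta'=\min\{\theta,\omega'/(8\alpha)\}$. In this proof, $C$ denotes deterministic constants that do not depend on $t$.

On $\{t+1<\zeta\}$, both $H_t$ and $G_t$ change by at most $C\delta_t$ in one step. The inequality $(a+b)^2\le(1+\delta_t)a^2+(1+\delta_t^{-1})b^2$ then gives
$$F_{t+1}\le(1+C\delta_t)F_t^++C\delta_t,\qquad U_{t+1}\le(1+C\delta_t)U_t^+ .$$
The update always satisfies $\Sigma_{t+1}\succeq(1-\alpha)\Sigma_t$. Hence $U_t^+\le Ce^{2\alpha t}$, and
$$V_{t+1}\le(1+C\delta_t)V_t^++C\delta_t^{1-\theta'}e^{2\alpha\theta't}\le(1+C\delta_t)V_t^++Ce^{-\omega't/2}.$$

Put $v_t=\mathbb E_{t_0}[V_t\mathbf 1_{t<\zeta}]$ and $r'=\theta'\alpha\Delta/2=\min\{r,\Delta\omega'/16\}$. By (10),
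$$v_{t+1}\le(1+C\delta_t)e^{-r'}v_t+Ce^{-\omega't/2}.$$
Since $\sum_t\delta_t<\infty$ and $r'<\omega'/2$, we get $v_t=O(e^{-r't})$. So $V_t\to0$ at rate $r'$ on $\{\zeta=\infty\}$. The same holds for $F_t\le V_t^{1/(1-2\theta')}$.

Finally, $G_t\to G$ at rate $\omega$. Letting $t_0\to\infty$ and $\omega'\uparrow\omega$ proves the claim. ∎

**Proof of Theorem 3(a).** We have $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Therefore
$$\log\det\Sigma_{t+1}-\log\det\Sigma_t\ge\alpha\operatorname{tr}D-\alpha^2\|D\|_F^2 .$$
Among all orderings, $\operatorname{tr}Z$ is smallest when the samples are sorted by $\|z_i\|^2$. Whatever the critic, the right side is thus at least
$$\alpha\Big(\sum_iw_i\chi^2_{d,(i)}-(1-\tau)d\Big)-\alpha^2\Big(\sum_i\|z_i\|^2+|1-\tau|\sqrt d\Big)^2,$$
where the $\chi^2_{d,(i)}$ are the sorted values of $\|z_i\|^2$.

These lower bounds are i.i.d. across iterations. Their mean is $\alpha d(\tau-\tau_d^*)-O(\alpha^2)$, which is positive for small $\alpha$. By the strong law of large numbers, $\det\Sigma_t$ grows at least exponentially.

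Let $v$ be a top unit eigenvector of $\Sigma_t$. Then
$$\operatorname{tr}\Sigma^{\rm act}_{t+1}\ge\alpha\|\Sigma_t\|\min_i(v^\top z_i)^2.$$
By Borel–Cantelli, the minimum is eventually at least $t^{-4}$. So the actor's variance diverges too. ∎

**Proof of Theorem 3(b).** Let the $x_t$ be i.i.d., equal to $0$ with probability $p$ and to $1$ otherwise. Using the same random draws, define an auxiliary process. At $x=0$ it ranks by $a^2$, as the true critic does. At $x=1$ it always prefers larger actions. This process does not depend on $G$.

In the auxiliary process, $\mathbb EZ$ equals $1-\tau_1^*$ at $x=0$ and $1+\kappa_1$ at $x=1$. Hence
$$\mathbb E_t\Sigma_{t+1}=\big(1-\alpha(\tau_0-\tau)\big)\Sigma_t .$$
It follows that $B=|K_0|+\sum_{t,i}|u_{t,i}|$ has finite mean.

Every gain and sampled action of the auxiliary process is at most $B$. On $\{B<G\}$, the true critic therefore gives the same ordering at every step, so the two processes coincide. On that event $K_t\le B<G$ for all $t$. Its probability tends to one as $G\to\infty$. ∎

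**Proof of Theorem 4.** Put $\omega_{T+1}=\min\{r,\beta\nu/2\}$ and $\omega_k=\Delta\omega_{k+1}/16$. We show by backward induction that the stage-$k$ errors vanish at rate $\omega_k$.

Let $X_t=\Theta_{k,t}-\Theta_k^*$. The Bellman equation $y^\top\Theta_k^*y=c+V_{k+1}^*(s')$ gives
$$X_{t+1}=X_t-\beta(y^\top X_ty)yy^\top+\beta\xi_t\,yy^\top .$$
Here $\xi_t=0$ if $k=T$. Otherwise,
$$\xi_t=y'^\top(\Theta_{k+1,t}-\Theta_{k+1}^*)y'+\|a'-G_{k+1}s'\|_{H_{k+1}}^2 .$$
The next states are bounded, and the standard normal vector used to draw $a'$ is almost surely $O(t)$. By the induction hypothesis, $\xi_t\to0$ at rate $\omega_{k+1}$.

Since $\beta\le1$ and $\|y\|\le1$,
$$\|X-\beta(y^\top Xy)yy^\top\|_F^2\le\|X\|_F^2-\beta(y^\top Xy)^2 .$$
Fix $0<\omega'<\omega_{k+1}$ and $t_0$. Let $\mathcal E_t\in\mathcal F_t$ be the event that $|\xi_j|\le e^{-\omega'j}$ for all $t_0\le j<t$. Put $v_t=\mathbb E_{t_0}[\|X_t\|_F\mathbf 1_{\mathcal E_t}]$. Assumption 2 and Jensen's inequality give
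$$v_{t+1}\le e^{-\beta\nu/2}v_t+e^{-\omega't}.$$
Thus $v_t=O(e^{-\omega't})$. The probability of $\bigcap_t\mathcal E_t$ tends to one as $t_0\to\infty$. Letting $\omega'\uparrow\omega_{k+1}$, we find that $X_t\to0$ at rate $\omega_{k+1}$.

Theorem 2(b) now gives rate $\min\{r,\Delta\omega_{k+1}/16\}=\omega_k$ for the stage-$k$ policies. ∎

**Proof of Theorem 5.** Decreasing $\Sigma$ along a segment in the positive semidefinite order decreases $J$, because $\nabla_\Sigma J\succ0$. Such a segment cannot leave a sublevel set, which is closed and lies in the open domain. On each sublevel set we therefore have
$$J(K,\Sigma^{\rm act})\le J(K,\Sigma),\qquad J(K,\Sigma)-J^*\ge\lambda\operatorname{tr}\Sigma . \tag{11}$$

Put $\ell=J^*+(J(K_0,\Sigma_0)-J^*)/\delta$. Let $\zeta$ be the first time that $J(K_t,\Sigma_t)>\ell$. Choose a smooth nondecreasing $\psi$ that equals the identity up to $\ell$ and is constant from $\ell+1$ on, including at $+\infty$. Then $\psi\circ J$ has a bounded Hessian on the whole parameter set. Define
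$$\Gamma_t=\psi(J(K_t,\Sigma_t))-J^*\ge0,\qquad\widetilde U_t=\operatorname{tr}\Sigma_t^{-1}.$$
In this proof, $c$ and $C$ may depend on the problem and on $\ell$, but not on $\alpha$ or $t$.

Let $t<\zeta$. By (7), $\langle\nabla_KJ,\bar ux^\top\Xi^{-1}\rangle=2\bar u^\top HEx$. The expected first-order change in $J$ is therefore given by (5). The expected squared step is at most $C\alpha^2(\operatorname{tr}\Sigma+(\operatorname{tr}\Sigma)^2)$, which is $O(\alpha^2\operatorname{tr}\Lambda)$ on the sublevel set. For small $\alpha$, Taylor's theorem and (8) give
$$\mathbb E_t\Gamma_{t+1}\le\Gamma_t-\alpha c_1\sqrt{F/U}.$$
So $\Gamma_{t\wedge\zeta}$ is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P(\zeta<\infty)\le\Gamma_0/(\ell-J^*)=\delta.$$

For $t<\zeta$, Assumption 3 gives $F\ge c\Gamma_t$ and $U\le C\widetilde U_t$. Combining these bounds with the drift inequality for $\Gamma_t$ and the trace of (9),
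$$\mathbb E_t\Gamma_{t+1}\le\Gamma_t-\alpha c\sqrt{\Gamma_t/\widetilde U_t},\qquad\mathbb E_t\widetilde U_{t+1}\le(1-\alpha\Delta/2)\widetilde U_t+\alpha C\sqrt{\widetilde U_t/\Gamma_t}.$$
By Lemma 2, $\mathbb E[\Gamma_t^{1-\theta'}\widetilde U_t^{\theta'}\mathbf 1_{t<\zeta}]$ decays geometrically for some $\theta'\in(0,1/4]$. By (11), $\Gamma_t\widetilde U_t\ge\lambda$ before time $\zeta$. Hence $\Gamma_t\to0$ geometrically on $\{\zeta=\infty\}$. The first inequality in (11) transfers this to the actor.

It remains to check the regulator, following Fazel et al. (2018). Let $s'=As+Ba+\text{noise}$, with cost $s^\top R^ss+a^\top R^aa$. Let $\Omega\succ0$ be $(1-\gamma)$ times the initial second moment plus $\gamma$ times the noise covariance. Put $A_K=A+BK$.

The cost is finite exactly when $\sqrt\gamma A_K$ is stable. In that case define
$$P=R^s+K^\top R^aK+\gamma A_K^\top PA_K,\qquad H=R^a+\gamma B^\top PB,\qquad G=-\gamma H^{-1}B^\top PA .$$
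For every policy covariance, the action-values have the form (1) with this $H$ and $G$. Moreover,
$$J=\operatorname{tr}(P\Omega)+\operatorname{tr}(H\Sigma),\qquad\Xi=\Omega+\gamma B\Sigma B^\top+\gamma A_K\Xi A_K^\top .$$
These functions are smooth, with $H\succeq R^a$ and $\Xi\succeq\Omega$.

A bound on $J$ bounds $P$, $K$ and $\Sigma$. Any limit of such points satisfies the equation for $P$, and so is stable because $R^s\succ0$. The sublevel sets are therefore compact.

The performance difference identity reads
$$J(K',\Sigma')-J(K,\Sigma)=\operatorname{tr}\big[(E'^\top HE'-E^\top HE)\,\Xi(K',\Sigma')\big]+\operatorname{tr}\big(H(\Sigma'-\Sigma)\big),$$
where $E'=K'-G$. It gives $\nabla_KJ=2HE\Xi$ and $\nabla_\Sigma J=H$, so (7) recovers the true critic. Taking $(K',\Sigma')$ to be a minimizer $(K^*,0)$ gives
$$J-J^*\le\operatorname{tr}\big(E^\top HE\,\Xi(K^*,0)\big)+\operatorname{tr}(H\Sigma).$$
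This implies the last inequality of Assumption 3. ∎

### B.3 Proof of Lemma 1

We use Lemmas 3 and 4 below. Call $x$ *good* if $\|H^{1/2}Ex\|\ge\eta\|H^{1/2}E\|_F$. By Assumption 1, it is good with conditional probability $1-p'$ for some $p'\le p$.

The matrices $H^{1/2}\Sigma H^{1/2}$ and $\Lambda$ have the same eigenvalues, and the smallest is at least $1/U$. So for good $x$,
$$\sigma^2\ge U^{-1}\big(2\operatorname{tr}\Lambda+4\|H^{1/2}Ex\|^2\big)\ge\eta^2F/U . \tag{12}$$

*Proof of (8).* By (6),
$$g-\tau\operatorname{tr}\Lambda\ge\Delta\operatorname{tr}\Lambda,\qquad g-\tau\operatorname{tr}\Lambda\ge(1-\tau/\tau_d^*)g\ge\Delta g.$$
Average these two bounds. Then apply Lemma 3 and (12) on the good event, and use $g\ge0$ elsewhere.

*Proof of (9).* Let $M$ be the mean of $Z$ given $\mathcal F_t$ and $x$. For good $x$, apply Lemma 4(b) with $\varepsilon=\Delta/4$ and use (12). For other $x$, apply Lemma 4(a). This gives
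$$\mathbb E_t(M-I)\succeq\big(-p'\tau_1^*+(1-p')\kappa_d-\Delta/4\big)I-c_2\sqrt{U/F}\,\Lambda .$$
Since $\tau_0<\tau_d^*\le\tau_1^*$, equation (4) implies $\tau_1^*+\kappa_d>0$. We may therefore replace $p'$ by $p$, and obtain
$$\mathbb E_tD\succeq\tfrac34\Delta I-c_2\sqrt{U/F}\,\Lambda .$$

As $\alpha D\succeq-I/2$,
$$(I+\alpha D)^{-1}\preceq I-\alpha D+2\alpha^2D^2.$$
Since $0\le\tau\le1$ and the matrix square is operator convex,
$$D^2\preceq I+Z^2\preceq I+\sum_i\|z_i\|^2z_iz_i^\top .$$
The right side has mean $(1+N(d+2))I\preceq4Nd\,I$. The stepsize condition gives $8Nd\alpha^2\le\alpha\Delta/4$. Therefore
$$\mathbb E_t(I+\alpha D)^{-1}\preceq(1-\alpha\Delta/2)I+\alpha c_2\sqrt{U/F}\,\Lambda .$$
Multiplying on both sides by $\Sigma^{-1/2}$ proves (9). ∎

### B.4 Supporting Lemmas

In this section $\Lambda\succ0$ and $b$ are fixed, $M=\mathbb EZ$, and constants depend only on the weights.

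We use the inequality of Carbery and Wright (2001, Theorem 8). There is an absolute constant $C_0$ such that every nonzero polynomial $X$ of degree at most two in independent standard normal variables satisfies
$$\mathbb P\big(|X|\le\epsilon(\mathbb EX^2)^{1/2}\big)\le C_0\sqrt\epsilon\qquad\text{for all }\epsilon>0. \tag{13}$$

**Lemma 3.** There is $c>0$ such that $g(\Lambda,b)\ge c\sigma$.

*Proof.* Write $q_{(i)}=q(z_{(i)})$. Then
$$\frac1N\sum_iq_{(i)}-\sum_iw_iq_{(i)}=\frac1N\sum_{i<j}(w_i-w_j)(q_{(j)}-q_{(i)})\ge\frac{w_1-w_N}N\,|q(z_1)-q(z_2)| .$$
The left side has mean $g$. The polynomial $q(z_1)-q(z_2)$ has second moment $2\sigma^2$. By (13), its mean absolute value is at least a fixed multiple of $\sigma$. ∎

**Lemma 4.**

(a) For any rule for ordering the samples, $M\succeq(1-\tau_1^*)I$. In particular, $\tau_d^*\le\tau_1^*$.

(b) There is $C$ such that, when the samples are ordered by $q$, for every $\varepsilon\in(0,1]$,
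$$M-I\succeq(\kappa_d-\varepsilon)I-C\varepsilon^{-10}\Lambda/\sigma .$$

*Proof.* (a) For a unit vector $v$, the quantity $v^\top Zv$ is smallest when the samples are sorted by $(v^\top z_i)^2$. Its mean is then $1-\tau_1^*$. For the second claim, order by $\|z_i\|^2$ and take traces.

(b) Fix a unit vector $v$ and put $\ell=v^\top\Lambda v/\sigma$. Write $z=tv+y$ with $y\perp v$. Then $t$ is standard normal and independent of $y$. Decompose $q=\tilde q+e$, where
$$\tilde q=2(b^\top v)t+q(y),\qquad e=(v^\top\Lambda v)t^2+2t\,v^\top\Lambda y .$$

*Step 1: for small $\ell$, the term $e$ rarely changes the ranks.* We have
$$\operatorname{Var}e\le4\|\Lambda v\|^2\le4(v^\top\Lambda v)\|\Lambda\|\le4\ell\sigma^2 .$$
Assume $\ell<1/4$. Then $\tilde q$ is not constant, so it almost surely has no ties. Let $\widetilde M$ be the mean of $Z$ when the samples are ordered by $\tilde q$.

The two orderings agree unless $|q(z_i)-q(z_j)|\le|e(z_i)-e(z_j)|$ for some $i\ne j$. By (13) and Chebyshev's inequality, for any $\epsilon>0$, each such event has probability at most
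$$C_0\sqrt\epsilon+8\ell/\epsilon^2.$$
With $\epsilon=\ell^{2/5}$, the orderings differ with probability at most $C\ell^{1/5}$. The two values of $v^\top Zv$ differ by at most $\sum_it_i^2$. By the Cauchy–Schwarz inequality,
$$|v^\top(M-\widetilde M)v|\le C\ell^{1/10}. \tag{14}$$

*Step 2: $v^\top\widetilde Mv-1\ge\kappa_d$.* If $d=1$, then $\tilde q$ is a nonzero multiple of $t$, and equality holds by the definition of $\kappa_1$. If $d\ge2$ and $b^\top v=0$, the ranks are independent of the $t_i$, and the left side is $0\ge\kappa_d$.

In the remaining case, rescale $\tilde q$ and change the sign of $t$ if needed. The ranking variable becomes $Y=t+\xi$, with $\xi$ independent of $t$. Its distribution function is $\Psi(y)=\mathbb E\Phi(y-\xi)$, and its density is $f(y)=\mathbb E\varphi(y-\xi)$. Conditioning on one sample gives
$$v^\top\widetilde Mv-1=\mathbb E\big[(t^2-1)W(\Psi(Y))\big].$$
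We have $(t^2-1)\varphi(t)=\varphi''(t)$, and $f$ and $f'$ vanish at infinity. Two integrations by parts give
$$
\begin{aligned}
v^\top\widetilde Mv-1&=\int W(\Psi)f''\,dy=-\int W'(\Psi)ff'\,dy\\
&=\frac12\int W''(\Psi)f^3\,dy=\frac12\int_0^1W''(u)\,f(\Psi^{-1}(u))^2\,du .
\end{aligned}\tag{15}
$$
The function $\mathcal I$ is concave, since $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,
$$f(y)=\mathbb E\,\mathcal I(\Phi(y-\xi))\le\mathcal I(\Psi(y)).$$
Discarding the positive part of $W''$ in (15) now gives the lower bound $\kappa_d$.

*Step 3.* Choose $c>0$ small. If $\ell\le c\varepsilon^{10}$, then (14) and Step 2 give
$$v^\top(M-I)v\ge\kappa_d-\varepsilon.$$
If $\ell>c\varepsilon^{10}$, we use $\kappa_d\le N-1$ to get
$$v^\top(M-I)v\ge-1\ge\kappa_d-N\ell/(c\varepsilon^{10}).$$
This proves the claim for every unit vector $v$. ∎

**The sign of $\kappa_d$.** The function $W$ is a Bernstein polynomial with coefficients $Nw_i$, so it is convex when the weights are convex. Then $\kappa_d=0$ for $d\ge2$, and (15) with $\xi=0$ gives $\kappa_1\ge0$.

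For the percentile rule, $W'(u)$ is a negative multiple of $u^{h-1}(1-u)^{N-1-h}$. If $h\le N/2$, it follows that $W(u)+W(1-u)$ is nonincreasing on $(0,1/2)$. The function $\Phi^{-1}(u)^2-1$ is also nonincreasing there and has integral zero. The integral of their product is $\kappa_1$, which is therefore nonnegative by Chebyshev's integral inequality.
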